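\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\overline{\mathbb{B}}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\bf On Strong Quasiconvexity of Norms: A Proof by Separate Convexity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small {\bf Abstract.} Nam and Sharkansky proved that a norm whose modulus of
convexity satisfies $\delta(\epsilon)\geq\sigma\epsilon^2/8$ is strongly
quasiconvex on bounded convex sets, with parameter $\sigma/2$ on the closed unit
ball. We derive this theorem, with the same constants, from the fact that a
convex function on a segment is largest at an endpoint. The proof needs no
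lemma, and it avoids the geometric result that the unit sphere and the unit ball
define the same modulus of convexity. We also record short proofs of their
theorems on supercoercivity and quadratic growth.}

\section{Introduction and Preliminaries}

Every norm is convex, but no norm is strongly convex on a ball around the
origin, because it is linear along rays. A sufficiently round norm still has the
following weaker property, which goes back to Polyak \cite{Polyak}.

\begin{definition}\label{sqc}
Let $\Omega$ be a nonempty convex subset of a normed vector space, and let
$\sigma>0$. We call $f\colon\Omega\to\R$ {\em $\sigma$-strongly quasiconvex} if,
for all $x,y\in\Omega$ and $0<\lambda<1$,
\[
f(\lambda x+(1-\lambda)y)\leq\max\{f(x),f(y)\}
-\frac{\sigma}{2}\lambda(1-\lambda)\|x-y\|^2.
\]
We call $f$ {\em strongly quasiconvex} if this holds for some $\sigma>0$.
\end{definition}

A survey of these functions is given in \cite{GLM}. Jovanovi\'c \cite{J} showed
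that the Euclidean norm is strongly quasiconvex on bounded convex sets. The main
result of Nam and Sharkansky \cite[Theorem~3.6]{NS} extends this to Banach spaces
whose modulus of convexity has a quadratic lower bound. Later work on
$\ell_p$-norms relies on their result \cite[Corollary~2.6]{LN}. For balls in
Hilbert spaces, the exact parameter is computed in \cite[Example~3.1]{MHSL}.

The proof in \cite{NS} has four steps. It first quotes from \cite[p.~60]{LT} that
the modulus of convexity does not change when unit vectors are replaced by
vectors of norm at most one. This is a nontrivial fact about normed planes; see
\cite{Danes,Zeng} for other proofs and related results. It then rescales to obtain
a midpoint inequality \cite[Lemma~3.4]{NS}, passes from midpoints to general
convex combinations \cite[Lemma~3.5]{NS}, and rescales again. The shortest other
route that we know is to quote the classical estimate
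\begin{equation}\label{classical}
\|\lambda x+(1-\lambda)y\|\leq 1-2\min\{\lambda,1-\lambda\}\,\delta(\|x-y\|),
\qquad \|x\|,\|y\|\leq 1,
\end{equation}
used for instance in \cite{Bruck}. This only moves the work elsewhere, since
\eqref{classical} rests on the same planar fact and the same passage from
midpoints.

The purpose of this note is to prove the theorem directly from the definitions.
We write the desired inequality as an upper bound for one function that is convex
in each of its three variables. The bound then has to be checked only at
endpoints, where it is either trivial or the hypothesis itself. Reducing a convex
expression to the sphere or to extreme points is a standard device in the study
of geometric constants of Banach spaces; see, e.g., \cite{DZFL} and its
references. Convexity in $\lambda$ also underlies \eqref{classical} and
\cite[Lemma~3.5]{NS}. Our contribution is the observation that a single such
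reduction proves the theorem and makes the planar fact unnecessary.

Section~2 contains the complete proof. Section~3, which is independent of it,
treats the theorems of \cite{NS} on supercoercivity and minimizers. All normed
vector spaces below are real and nonzero, and $\cB(a;r)$ stands for the closed
ball of radius $r$ around $a$.

\section{Strong Quasiconvexity of Norms via Separate Convexity}

This section uses the modulus of convexity only in its form for unit vectors.

\begin{definition}\label{modulus}
The {\em modulus of convexity} of a normed vector space $X$ is
\[
\delta(\epsilon)=\inf\Big\{1-\Big\|\frac{x+y}{2}\Big\|:\
\|x\|=\|y\|=1,\ \|x-y\|\geq\epsilon\Big\},\qquad 0\leq\epsilon\leq2.
\]
\end{definition}

Our hypothesis is that of \cite{NS}, except that $X$ need not be complete and may
have dimension one.

{\bf Assumption (A)}: {\em The constant $\sigma>0$ satisfies
$\delta(\epsilon)\geq\frac{\sigma}{8}\epsilon^2$ for every $\epsilon\in[0,2]$.}

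\begin{theorem}[{\cite[Theorem~3.6]{NS}}]\label{main}
Under Assumption {\rm (A)}, the norm of $X$ is $\frac{\sigma}{2c}$-strongly
quasiconvex on $\cB(0;c)$ for every $c>0$. Hence it is strongly quasiconvex on
every nonempty bounded convex set, with parameter $\frac{\sigma}{2}$ on the closed
unit ball.
\end{theorem}

\begin{proof}
We claim that
\[
G(x,y,\lambda):=\|\lambda x+(1-\lambda)y\|+\frac{\sigma}{4}\lambda\|x-y\|^2\leq 1
\quad\text{for }\|x\|,\|y\|\leq1,\ \ 0\leq\lambda\leq\tfrac12.
\]
Since $\|\cdot\|$ and $\|\cdot\|^2$ are convex, $G$ is convex in each variable when
the other two are fixed. A convex function on a segment is largest at an
endpoint, and every point of the unit ball lies on a segment $[-e,e]$ with
$\|e\|=1$. Moving $x$, $y$ and $\lambda$ in turn to an endpoint without decreasing
$G$, we may thus assume that $\|x\|=\|y\|=1$ and $\lambda\in\{0,\frac12\}$. Then
$G(x,y,0)=1$, while (A) and Definition~\ref{modulus} give
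\[
G\big(x,y,\tfrac12\big)=\Big\|\frac{x+y}{2}\Big\|+\frac{\sigma}{8}\|x-y\|^2
\leq\Big\|\frac{x+y}{2}\Big\|+\delta(\|x-y\|)\leq1.
\]
This proves the claim.

Now let $x,y\in\cB(0;c)$ and $0<\lambda<1$. We may assume that
$r=\max\{\|x\|,\|y\|\}>0$ and, by symmetry, that $\lambda\leq\frac12$. Multiplying
$G(x/r,y/r,\lambda)\leq1$ by $r$ and using $r\leq c$, we get
\[
\|\lambda x+(1-\lambda)y\|\leq r-\frac{\sigma}{4r}\lambda\|x-y\|^2
\leq r-\frac{\sigma}{4c}\lambda(1-\lambda)\|x-y\|^2.\qedhere
\]
\end{proof}

\begin{remark}
The bound $G\leq1$ loses nothing: for unit vectors and $\lambda=\frac12$, it gives
back Assumption (A). It is also worth noting why no geometry is needed. In the
definition of $\delta$, the distance $\|x-y\|$ occurs in a nonconvex constraint,
which may be violated when $x$ or $y$ is moved to the sphere. In $G$ it occurs in
a convex summand, so $x$ and $y$ can be moved freely.
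\end{remark}

The next example shows that the proof does not contain the planar fact in
disguise.

\begin{example}
Let $X=\R$ and $0<\epsilon<2$. Definition~\ref{modulus} gives $\delta(\epsilon)=1$,
whereas the same infimum over $|x|,|y|\leq1$ equals $\epsilon/2$. Thus the equality
quoted from \cite{LT}, which requires $\dim X\geq2$, fails here. The proof of
Theorem~\ref{main} applies unchanged, with $\sigma=2$.
\end{example}

\section{Supercoercivity and Quadratic Growth}

This section concerns the two theorems of \cite{NS} that carry results of Lara
\cite{Lara} to infinite dimensions. For supercoercivity and for the existence of
a minimizer, we only condense the arguments of \cite{NS}. The step that differs is
the derivation of the growth constant $\sigma/4$. It is obtained by an induction
and a geometric series in \cite{NS}, and by Riemann sums in
\cite[Theorem~4 and Corollary~9]{HL}. Here it comes from taking one infimum.

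Let $K$ be a nonempty convex subset of a normed vector space $X$, and let
$f\colon K\to\R$ be $\sigma$-strongly quasiconvex. Given $x_0\in K$, write
\[
q(y)=\frac{f(y)-f(x_0)}{\|y-x_0\|^2},\qquad y_\lambda=x_0+\lambda(y-x_0)
\qquad\text{for } y\in K\setminus\{x_0\},\ 0<\lambda<1.
\]
Subtracting $f(x_0)$ in Definition~\ref{sqc} and dividing by $\|y-x_0\|^2$ gives
\begin{equation}\label{ratio}
q(y)\geq\lambda^2q(y_\lambda)+\frac{\sigma}{2}\lambda(1-\lambda)
\qquad\text{whenever } q(y)\geq0.
\end{equation}

\begin{theorem}[{\cite[Theorem~4.2]{NS}}]\label{coercive}
If $f$ is lower semicontinuous at some $x_0\in K$, then $f$ is $2$-supercoercive on
$K$. That is, $\liminf_{\|y\|\to\infty}f(y)/\|y\|^2>0$, where $f=\infty$ outside $K$.
\end{theorem}

\begin{proof}
Choose $\rho>0$ such that $f>f(x_0)-1$ on $K\cap\cB(x_0;\rho)$. Let $y\in K$ and
$d=\|y-x_0\|>\rho$. If $q(y)\leq0$, then
\[
f(x_0)-1<f(y_{\rho/d})\leq f(x_0)-\frac{\sigma}{2}\rho(d-\rho),
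\]
so $d<R:=\rho+\frac{2}{\sigma\rho}$. Hence $q(y)>0$ whenever $d\geq R$. For
$d\geq2R$, both $q(y)$ and $q(y_{1/2})$ are therefore positive, and \eqref{ratio}
yields $q(y)\geq\sigma/8$. The lower limit is thus at least $\sigma/8$.
\end{proof}

\begin{theorem}[{\cite[Theorem~5.1]{NS}}]
Suppose that $X$ is a reflexive Banach space, $K$ is closed, and $f$ is lower
semicontinuous. Then $f$ has exactly one minimizer $x_0$ on $K$, and
\[
f(x_0)+\frac{\sigma}{4}\|y-x_0\|^2\leq f(y)\qquad\text{for all }y\in K.
\]
\end{theorem}

\begin{proof}
The sets $\{x\in K: f(x)\leq f(y)\}$ for $y\in K$ are nonempty, closed and convex,
and they are bounded by Theorem~\ref{coercive}. In a reflexive Banach space, such
sets are weakly compact \cite[Corollary~3.22]{Brezis}. Being nested, they have a
common point $x_0$, which minimizes $f$.

We may assume that $K\neq\{x_0\}$, so that $m=\inf q$ lies in $[0,\infty)$. Taking
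the infimum over $y$ in \eqref{ratio} gives
$m\geq\lambda^2m+\frac{\sigma}{2}\lambda(1-\lambda)$, that is,
$m\geq\frac{\sigma\lambda}{2(1+\lambda)}$. Letting $\lambda\uparrow1$, we obtain
$m\geq\sigma/4$. This is the stated inequality, and uniqueness follows from it.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Brezis} H. Brezis, {\em Functional Analysis, Sobolev Spaces and Partial
Differential Equations}, Springer, New York, 2011.

\bibitem{Bruck} R. E. Bruck, A simple proof of the mean ergodic theorem for
nonlinear contractions in Banach spaces, {\em Israel J. Math.} 32 (1979), 107--116.

\bibitem{Danes} J. Dane\v{s}, On local and global moduli of convexity,
{\em Comment. Math. Univ. Carolin.} 17 (1976), 413--420.

\bibitem{DZFL} Q. Du, W. Zhang, Z. Fang, Q. Liu, Skew-parameterized geometric
constants in Banach spaces, arXiv:2608.00933 (2026).

\bibitem{GLM} S.-M. Grad, F. Lara, R. T. Marcavillaca, Strongly quasiconvex
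functions: what we know (so far), {\em J. Optim. Theory Appl.} 205 (2025),
article 38.

\bibitem{HL} N. Hadjisavvas, F. Lara, Characterizations of strongly quasiconvex
functions, arXiv:2509.21580 (2025).

\bibitem{J} M. V. Jovanovi\'c, A note on strongly convex and quasiconvex
functions, {\em Math. Notes} 60 (1996), 584--585.

\bibitem{Lara} F. Lara, On strongly quasiconvex functions: existence results and
proximal point algorithms, {\em J. Optim. Theory Appl.} 192 (2022), 891--911.

\bibitem{LT} J. Lindenstrauss, L. Tzafriri, {\em Classical Banach Spaces II:
Function Spaces}, Springer, Berlin, 1979.

\bibitem{LN} V. S. T. Long, N. M. Nam, On the strong quasiconvexity of norms and
distance functions, arXiv:2605.25614 (2026).

\bibitem{MHSL} J. F. Matos Ascona, J. C. Huaccha Neyra, L. Santa Cruz Calder\'on,
H. L. L\'opez-L\'azaro, First-order characterizations of strong quasiconvexity
with the exact modulus, arXiv:2611.17477 (2026).

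\bibitem{NS} N. M. Nam, J. Sharkansky, On strong quasiconvexity of functions in
infinite dimensions, arXiv:2409.17450 (2024).

\bibitem{Polyak} B. T. Polyak, Existence theorems and convergence of minimizing
sequences in extremum problems with restrictions, {\em Soviet Math. Dokl.} 7
(1966), 72--75.

\bibitem{Zeng} X. Zeng, A note on the expression of modulus of convexity,
{\em Ann. Funct. Anal.} 3 (2012), no.~1, 1--9.

\end{thebibliography}
\end{document}
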